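\documentclass{article}
\usepackage{amssymb,amsmath}

\def\proof{\noindent {\bf Proof }}
\def\qed{~~\vrule height8pt width4pt depth0pt\medskip}
\def\eps{{\varepsilon}}
\def\Mcal{{\cal M}}
\def\Ecal{{\cal E}}
\def\Gcal{{\cal G}}
\def\RS{{\cal RS}}
\newcommand{\fq}{{\mathbb F}_{q}}
\newcommand{\fp}{{\mathbb F}_{p}}
\newcommand{\Z}{{\mathbb Z}}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Decoding low-degree words of Reed-Solomon codes in small characteristic:
the square-root threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Character sums give the distance from a word of degree $k+\ell$ to the standard
Reed-Solomon code of length $q$ and dimension $k$ when $\ell$ is a small multiple of
$\sqrt q$, but they produce no codeword. We ask for which $\ell$ a nearest codeword can
be found in polynomial time. We consider rates bounded away from $0$ and $1$ and fields
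of order $q=p^s$ with $\ln p\le s/\ln^2(2s)$, a class containing all large fields of any
fixed characteristic. We give a deterministic polynomial-time maximum likelihood
decoder for all words with $\ell=O(\sqrt q)$. Under the exponential time hypothesis this
range cannot be extended to $\sqrt q\ln^3q$ on the same class of fields; the hard
instances have slowly growing characteristic. For fixed $p$, the words at distance
$q-k-\ell$ can still be recognized and decoded for $\ell$ up to a power of $q$ larger
than $1/2$.
\end{abstract}

\section{Introduction}

Let $q=p^s$ with $p$ prime. The standard Reed-Solomon code $\RS_{q,k}$ consists of the
functions $\fq\to\fq$ given by polynomials of degree less than $k$. A received word is an
arbitrary function $\fq\to\fq$, and we identify it with a polynomial of degree less than
$q$. Maximum likelihood decoding is the problem of finding a codeword nearest to a given
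word in the Hamming distance. A word has $q$ symbols, so polynomial time means time
$q^{O(1)}$.

Guruswami and Vardy \cite{GV} proved that this problem is {\bf NP}-hard when the code may
be restricted to a chosen evaluation set. Smaller decoding radii were reached by
Gandikota, Ghazi and Grigorescu \cite{GGG} and by Wan and Zhang \cite{WZ}. All three
reductions use a sparse subset of a very large field. For the standard code, Cheng and
Wan \cite{CW07,CW10} gave reductions from discrete logarithms, and {\bf NP}-hardness is
listed as open in \cite{WZ}.

\subsection{Words of low degree}

A word $f$ of degree $k+\ell$, with $\ell\ge0$, satisfies
$$q-k-\ell\le d(f,\RS_{q,k})\le q-k.$$
It is a deep hole if the upper bound is attained, and it is {\em ordinary} if the lower
bound is attained. After scaling we may take $f$ monic. Then $f$ is ordinary exactly when
its $\ell$ leading coefficients (those of $x^{k+\ell-1},\dots,x^k$) are also those of a
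product of $k+\ell$ distinct monic linear polynomials.

The study of such words began with the deep hole conjecture of Cheng and Murray
\cite{CM}, for which see Fang's recent work \cite{Fang}. Zhu and Wan \cite{ZW} and Li and
Wan \cite{LW} estimated the number of these products by the Weil bound. Gao and Li
\cite{GL} sharpened the error term. They deduced that, at a fixed rate in a range
depending on $p$, every word with $\ell\le\gamma_0\sqrt q$ is ordinary, where
$\gamma_0>0$ is a small constant and $q$ is large.

In this range the distance is known in advance, and there are exponentially many nearest
codewords. The counting argument does not exhibit one. Dynamic programming takes time
$q^{O(\ell)}$. The polynomial-time results of \cite{LMRW} concern a decision problem with
a fixed number of moments, and list decoding up to capacity \cite{BCPZZ} needs agreement
$k+\Omega(q)$. We know of no earlier polynomial-time method when $\ell$ is a power of $q$.
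So we ask: {\em for which $\ell$ can the words of degree $k+\ell$ be decoded in polynomial
time?} In particular, does $\sqrt q$, which enters \cite{GL} through the Weil bound, have
a computational meaning?

Put $\eta=1/(21\ln p)$. Our main results are as follows.

\begin{thm}\label{thm:split}
There is an absolute constant $C$ with the following property. Suppose $\ell\ge1$ and
\begin{align}\label{eq:range}
\min\{d,q-d\}\ge (ps)^{C\ln(2s)}\,\ell^{2-\eta}.
\end{align}
Given $\ell$ elements of $\fq$, one can decide in deterministic polynomial time whether
they are the leading coefficients of a product of $d$ distinct monic linear polynomials,
and find such a product if there is one.
\end{thm}

We say that $\fq$ has {\em small characteristic} if
\begin{align}\label{eq:small}
\ln p\le s/\ln^2(2s).
\end{align}
For each fixed $p$ this holds for all large $q$.

\begin{thm}\label{thm:decode}
Fix $0<c<1/2$ and let $cq\le k\le(1-c)q$.
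\begin{itemize}
\item[(a)] Fix $A\ge1$. Over fields of small characteristic, a nearest codeword to any
word of degree at most $k+A\sqrt q$ can be found in deterministic polynomial time.
\item[(b)] Fix $p$. Given a word of degree $k+\ell$ with $1\le\ell\le q^{1/2+\eta/4}$, one
can decide in deterministic polynomial time whether it is ordinary, and find a nearest
codeword if it is.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:hard}
Fix a rational $0<c<1$ and let $k=\lfloor cq\rfloor$. Suppose that one polynomial-time
algorithm computes $d(f,\RS_{q,k})$ over all fields of small characteristic, for all
words of degree at most $k+L(q)$.
\begin{itemize}
\item[(a)] If $L(q)=q^{1/2+\beta}$ for some fixed $\beta>0$, then satisfiability of CNF
formulas of size $n$ can be decided in time $\exp(O(\ln^3n))$.
\item[(b)] If $L(q)=\sqrt q\,\ln^3q$, then the exponential time hypothesis is false.
\end{itemize}
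\end{thm}

For fixed $p$ and rate, Theorem~\ref{thm:decode} makes the result of Gao and Li
constructive and extends it past the range of the Weil bound. By Theorem~\ref{thm:hard},
the range in Theorem~\ref{thm:decode}(a) is optimal up to a power of $\ln q$, assuming
the exponential time hypothesis.

\medskip
\noindent{\bf Remark} The reduction in Theorem~\ref{thm:hard} takes quasi-polynomial time
at best, and $p$ tends to infinity along its instances. We prove no hardness result for a
fixed characteristic.
\medskip

Several ingredients are borrowed. Correcting moments in turn by sets whose earlier
moments vanish is the approach of \cite{GGG}, where the sets have size exponential in
$\ell$. Subspaces serve a similar purpose in \cite{BKR}. Our filtration is a $p$-adic form
of Berman's description of Reed-Muller codes \cite{Ber}, and we use Stickelberger's
theorem as Ax did \cite{Ax}. The group $\Gcal$ below was studied by Lauter \cite{Lau} and
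Auer \cite{Auer} in connection with curves with many points. The idea of completing a
witness by an existence theorem for moments appears in \cite{WZ}.

\subsection{Preliminaries}

We use the following notation, with $1\le\ell<q-1$.
\begin{itemize}
\item As in \cite{GL}, $\Mcal_d$ is the set of monic polynomials of degree $d$, and
$\Ecal$ is the group of classes $\langle f\rangle$ of monic polynomials with the same
$\ell$ leading coefficients. Through $f\mapsto z^{\deg f}f(1/z)$, it is the $p$-group of
series in $1+z\fq[[z]]$ modulo $z^{\ell+1}$.
\item $P_j(f)$ is the sum of the $j$th powers of the roots of $f$. For $j\le\ell$ it is a
homomorphism on $\Ecal$, read off from the logarithmic derivative.
\item $R$ is the integral group ring of $(\fq,+)$, with elements $g=\sum g(a)T_a$ and
augmentation ideal $I$. A bar denotes reduction modulo $p$. A subset $S$ of $\fq$ is
identified with $\sum_{a\in S}T_a$. Subspaces of $\fq$ are taken over $\fp$.
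\item $\Phi(g)=\prod_a\langle x-a\rangle^{g(a)}$ and $\Gcal=\Phi(R)$. For $\eps\in\Ecal$,
$\rho(\eps)$ is the least degree of a monic $h$ with $\langle h\rangle\in\eps\Gcal$.
Clearly $\rho(\eps)\le\ell$.
\item For $0\le j<q$, $w(j)$ is the sum of the $s$ digits of $j$ in base $p$. The
{\em shifts} of $j$ are obtained by rotating these digits. If $j=a+bp^{s-i}$ with
$0\le a<p^{s-i}$, the $i$th shift is $ap^i+b\equiv jp^i\pmod{q-1}$.
\item $\omega$ is the Teichm\"uller lift of $\fq$ to ${\cal O}=\Z_p[\zeta_{q-1}]$. The
{\em moments} of $g\in R$ are $M_j(g)=\sum_ag(a)\omega(a)^j$, with $0^0=1$. Shifting $j$
applies the Frobenius automorphism to $M_j(g)$.
\end{itemize}

The functions $a^j$, $0\le j<q$, form a basis of the functions on $\fq$. Hence any
$y_0,\dots,y_{q-1}\in\fq$ on which shifting acts as the $p$th power are the moments
$\bar M_j(g)$ of a unique $\bar g\in\bar R$. We also have
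\begin{align}\label{eq:exp}
\prod_a(1-\omega(a)z)^{g(a)}=\exp\Bigl(-\sum_{n\ge1}M_n(g)z^n/n\Bigr).
\end{align}

Any element of $\Ecal$ can be written in terms of the generators $1+bz^n$, with $b$ in a
basis of $\fq$, by cancelling one coefficient at a time. This gives a presentation of
$\Ecal$. Using Hermite normal forms \cite{KB}, we can therefore decide in polynomial time
whether $\eps\in\Gcal$, and if so find $v\in R$ with $\Phi(v)=\eps$.

Section~2 describes $\Gcal$. Section~3 turns $v$ into a set of prescribed size.
Section~4 proves the geometric fact behind Theorem~\ref{thm:hard}. The main results are
proved in Section~5, and Section~6 lists open questions.

\section{The group generated by the linear polynomials}

The index of $\Gcal$ in $\Ecal$ is known \cite{Lau,Auer}. We give short proofs of the
facts that we need.

\begin{lemma}\label{lem:index}
If $\ell\le\sqrt q$, then $\Gcal=\Ecal$. If $\ell\le A\sqrt q$, then $\rho(\eps)$ is
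bounded in terms of $A$ alone.
\end{lemma}

\proof Let $j\le\ell$ be prime to $p$. Call $j$ {\em good} if its $i$th shift exceeds $j$
for all $0<i<s$, and {\em bad} otherwise. For good $j$ and $\lambda\in{\cal O}$, put
$v(a)={\rm Tr}(\lambda\,\omega(a)^{-j})\in\Z_p$ for $a\ne0$ and $v(0)=0$. Since $\Ecal$ is
a $p$-group, $\Phi(v)$ is a well defined element of $\Gcal$. We have $M_n(v)=0$ for
$1\le n<j$ and $M_j(v)=(q-1)\lambda$. By \eqref{eq:exp}, and by taking $p^e$th powers,
$\Gcal$ contains an element $1+bz^{jp^e}+\cdots$ for every $b\in\fq$. Hence
$[\Ecal:\Gcal]\le q^B$, where $B$ counts the numbers $jp^e\le\ell$ with $j$ bad.

If $j$ is bad, then $j=a+bp^{s-i}\ge ap^i+b$ for some $0<i<s$, and $a,b\ge1$. So
$j>\max\{p^i,p^{s-i}\}\ge\sqrt q$, which gives the first claim. If $\ell\le A\sqrt q$,
then $|i-s/2|\le\log_2A$ and $e\le\log_2A$. Each $i$ allows at most $\ell^2/q\le A^2$
pairs $(a,b)$. Thus $B=O_A(1)$.

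For a nontrivial character $\chi$ of $\Ecal$, Weil's theorem says that
$\sum_h\chi(h)z^{\deg h}$ is a polynomial of degree less than $\ell$ whose inverse roots
have modulus at most $\sqrt q$. Its logarithmic derivative gives
$$\Bigl|\sum_{\alpha\in{\mathbb F}_{q^2}}\chi\bigl((x-\alpha)(x-\alpha^q)\bigr)\Bigr|
\le\ell q.$$
By orthogonality, every coset of $\Gcal$ contains a product of $n$ such quadratics once
$q^B(\ell/q)^n<1$. If $q>A^4$, then $n=4B+1$ suffices. Otherwise
$\rho(\eps)\le\ell\le A^3$. \qed

\begin{lemma}\label{lem:square}
Let $q=Q^2$, $2\le m<p$ and $\ell=(m-1)(Q+1)$. Then $\eps\in\Gcal$ if and only if
\begin{align}\label{eq:herm}
P_{aQ+b}(\eps)=P_{a+bQ}(\eps)^Q\qquad(1\le a,b<m).
\end{align}
\end{lemma}

\proof Linear polynomials satisfy \eqref{eq:herm}, so it is necessary. Conversely, assume
\eqref{eq:herm}. We claim that $P_{j'}(\eps)=P_j(\eps)^{p^i}$ whenever $j,j'\le\ell$ and
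$j'$ is the $i$th shift of $j$. As $P_{pj}=P_j^p$, we may assume $p\nmid jj'$ and
$0<i<s$. Then $j=a+bp^{s-i}$ and $j'=ap^i+b$ with $a,b\ge1$. Since $\ell<mQ<pQ$, we have
$i=s/2$ and $a,b<m$, and the claim is \eqref{eq:herm}.

So there is $g\in R$ with $\bar M_j(g)=P_j(\eps)$ for $1\le j\le\ell$. The power sums of
$\eps\Phi(g)^{-1}$ vanish, so it is the $p$th power of a series. That series matters only
modulo $z^{\lfloor\ell/p\rfloor+1}$, and $\ell/p<\sqrt q$. By Lemma~\ref{lem:index} it may
be taken in $\Gcal$. \qed

\section{Construction of split polynomials}

This section proves the following result.

\begin{prop}\label{prop:round}
Assume \eqref{eq:range} with $C$ large enough. Given $\eps\in\Gcal$, one can find in
deterministic polynomial time a set $S\subseteq\fq$ with $|S|=d$ and $\Phi(S)=\eps$.
\end{prop}

We filter $R$ by degree and correct one degree at a time by adding small sets. About
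$s\ell$ sets are needed, and the largest have about $\ell$ elements. Making them disjoint
in a space of size less than $\ell^2$ is the main difficulty.

Let $r$ be the least integer with $p^r>\ell$, and put
$$\delta=3\lfloor\log_2(2s)\rfloor,\qquad e_0=\lfloor\eta r\rfloor,\qquad t^*=r(p-1).$$
Since $\eta<0.07$, condition \eqref{eq:range} gives $s\ge C\ln(2s)+1.9r-2$. Hence
$r\le2s/3$ and $r+e_0+\delta+8\le s$.

Write $u_h=T_h-1$. Write $N_U$ for a subspace $U$ regarded as an element of $R$, and $N_h$
for the line through $h\ne0$. Define
$$R_t=\sum_{e\ge0}p^eI^{t-e(p-1)},$$
where $I^n=R$ for $n\le0$. Then $R_tR_{t'}\subseteq R_{t+t'}$. The quotient $R_t/R_{t+1}$
is an $\fp$-space on which translations act trivially. The binomial theorem gives
\begin{align}\label{eq:line}
N_h\equiv p+u_h^{p-1}\pmod{R_p},\qquad\text{and so}\qquad N_U\in R_{(p-1)\dim U}.
\end{align}

A {\em pair} is a pair of integers $(j,e)$ with $0\le e\le r$ and $0\le j<p^{r-e}$. Its
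{\em degree} is $w(j)+e(p-1)$, which is at most $t^*$. Let
$$K_t=\{g\in R:\ p^{e+1}\mid M_j(g)\text{ for all pairs $(j,e)$ of degree less than }t\}.$$
Thus $K_0=R$. For $g\in K_t$ and a pair $(j,e)$ of degree $t$, we have $p^e\mid M_j(g)$.
Let $y_{j,e}(g)\in\fq$ be the reduction of $M_j(g)/p^e$. These maps embed $K_t/K_{t+1}$
in a vector space over $\fq$.

\begin{lemma}\label{lem:stick}
We have $R_t\subseteq K_t$. If $g\in K_{t^*+1}$, then $\Phi(g)=1$ and
$p^{r+1}\mid\sum_ag(a)$.
\end{lemma}

\proof Let $\psi$ be a nontrivial additive character of $\fq$ with values in
${\cal O}[\zeta_p]$, and normalize the valuation there so that $p$ has valuation $p-1$.
The ring homomorphism $g\mapsto\hat g(b)=\sum_ag(a)\psi(ab)$ sends $R_t$ to elements of
valuation at least $t$. This handles $M_0(g)=\hat g(0)$.

For $0<j<q-1$, Fourier inversion gives $M_j(g)=\sum_{b\ne0}c_b\hat g(b)$, where $qc_b$ is
a unit times the Gauss sum of $\omega^j$. By Stickelberger's theorem
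\cite[Proposition~6.13]{Was}, this Gauss sum has valuation $s(p-1)-w(j)$. So $M_j(g)$ has
valuation at least $t-w(j)$, and $R_t\subseteq K_t$.

Now let $g\in K_{t^*+1}$. If $n=jp^e\le\ell$ with $p\nmid j$, then $(j,e)$ is a pair and
$M_n(g)$ is conjugate to $M_j(g)$. So $M_n(g)/n\in p{\cal O}$. As $p\mid p^i/i!$ for
$i\ge1$, equation \eqref{eq:exp} gives $\Phi(g)=1$. The pair $(0,r)$ gives the last
claim. \qed

Choose $\gamma$ with $\fq=\fp(\gamma)$, and let $W_n$ be the span of
$1,\gamma,\dots,\gamma^{n-1}$. For $\alpha\in\{0,\dots,p-1\}^s$ put
$u^\alpha=\prod_{i=0}^{s-1}u_{\gamma^i}^{\alpha_i}$ and $|\alpha|=\sum\alpha_i$. Call
$u^\alpha$ {\em admissible} if $\sum_{i\ge r}\alpha_i<\delta$. The next lemma lets us keep
all our sets nearly parallel to $W_r$.

\begin{lemma}\label{lem:adm}
An element $\bar g$ lies in $\bar I^n$ if and only if $\bar M_j(g)=0$ whenever $w(j)<n$.
In that case there is an $\fp$-combination $g'$ of admissible monomials with $|\alpha|=n$
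such that $\bar M_j(g')=\bar M_j(g)$ for all $j<p^r$ with $w(j)=n$.
\end{lemma}

\proof Let ${\cal A}=\fq[Y_0,\dots,Y_{s-1}]/(Y_0^p,\dots,Y_{s-1}^p)$. The rule
$$T_a\mapsto\prod_{i=0}^{s-1}\ \sum_{n=0}^{p-1}(a^{p^i}Y_i)^n/n!$$
is a ring homomorphism. In the image of $g$, the coefficient of the monomial whose
exponents are the digits of $j$ is a fixed nonzero multiple of $\bar M_j(g)$. So we obtain
an isomorphism of local rings $\fq\otimes\bar R\to{\cal A}$, and the first claim follows.
The image of $u_{\gamma^i}$ has linear part $L_i=\sum_n\gamma^{ip^n}Y_n$.

Consider the $s$ cyclic intervals of length $s-r$ in $\Z/s\Z$. Let $\mathfrak a$ be the
ideal spanned by the monomials whose variables meet all these intervals. We claim that a
product of $\delta$ linear forms lies in $\mathfrak a+(L_0,\dots,L_{r-1})$.

By the Vandermonde determinant, any $s-r$ variables span the linear forms modulo
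$L_0,\dots,L_{r-1}$. We may thus expand the factors one at a time, each in the variables
of an interval that we choose after seeing the monomial obtained so far. Divide the
intervals into three groups, each with at most $\lceil s/3\rceil\le s-r$ consecutive
starting points. The intervals in a group have a common point. Among those in the group
that are not yet met, choose the median one. Any point of it lies in all the earlier ones
or in all the later ones, depending on which side of the common point it falls. So each
factor at least halves the number of unmet intervals in the group. After $\delta/3$ factors
none is left. This proves the claim.

By induction on the number of factors $L_i$ with $i\ge r$, every form of degree $n$ is
congruent modulo $\mathfrak a$ to a combination of admissible monomials in the $L_i$ of
degree $n$. The monomial belonging to a shift of some $j<p^r$ misses an interval, so it
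does not occur in $\mathfrak a$. Hence there are $c_\alpha\in\fq$ with
$\bar M_j(g)=\sum c_\alpha\bar M_j(u^\alpha)$ for all shifts $j$ of the numbers in
question. This linear system is stable under the $p$th power map. So
${\rm Tr}(\lambda c_\alpha)$, where ${\rm Tr}\,\lambda=1$, is a solution over $\fp$. \qed

\begin{lemma}\label{lem:tri}
Let ${\cal F}\subseteq R_t$ and $e_1\ge0$. Suppose that for each $e<e_1$ and each
admissible $u^\alpha$ with $|\alpha|=t-e(p-1)$, the group generated by ${\cal F}$ and
$R_{t+1}$ contains an element $p^eg$ with
$\bar g\equiv\bar u^\alpha\pmod{\bar I^{|\alpha|+1}}$. Then the span of ${\cal F}$ in
$K_t/K_{t+1}$ has codimension at most $s$ times the number of pairs of degree $t$ with
$e\ge e_1$.
\end{lemma}

\proof Let $v\in K_t$. We clear the coordinates $y_{j,e}(v)$ for $e=0,1,\dots,e_1-1$ in
turn. Fix $e$ and put $n=t-e(p-1)$. For the pairs $(j,e)$ of degree $t$ and all shifts
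$j'$ of their first entries, the reductions of $M_{j'}(v)/p^e$ are compatible with
shifting. They are therefore moments of an element of $\bar R$ whose other moments are
zero. This element lies in $\bar I^n$. By Lemma~\ref{lem:adm} and the hypothesis, a
combination of the elements $p^eg$ has the same coordinates $y_{j,e}$ as $v$. Its
coordinates $y_{j,e'}$ with $e'<e$ vanish, so we may subtract it. \qed

Next we replace the monomials by sets.

\begin{lemma}\label{lem:sets}
Let $Y$ be a subspace and $Z$ a plane with $Y\cap Z=0$, and let
$0\le t\le(p-1)(\dim Y-2)$. One can find in polynomial time a family of at most $|Y|$
subsets of $Y+Z$, all lying in $R_t$, with the following properties.
\begin{itemize}
\item[(a)] Each set lies in a known subspace of $Y+Z$ of dimension at most $t/(p-1)+3$.
\item[(b)] Modulo $R_{t+1}$, the family spans all products $p^eu_{h_1}\cdots u_{h_n}$ with
$h_i\in Y$ and $e(p-1)+n=t$, and each set is a combination of such products.
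\end{itemize}
\end{lemma}

\proof Write $t=a(p-1)+i$ with $0\le i\le p-2$. The map $h\mapsto u_h$ is additive modulo
$R_2$, and a product of $n\le p-1$ linear forms over $\fp$ is a combination of $n$th
powers. Use this and \eqref{eq:line}. Modulo $R_{t+1}$, the products in (b) then have the
same span as the products of one factor $u_h^i$ with $a$ factors equal to $p$ or $N_{h'}$,
where $h,h'\in Y$. We take $h=0$ if $i=0$, and $h\ne0$ otherwise.

We multiply in these $a$ factors one at a time, keeping a spanning family of elements
$N_Uu_h^i$ with $U\subseteq Y$ and $U\cap\fp h=0$. Consider the product of such an element
with $N_{h'}$. If $h'\notin U+\fp h$, it is again of this form. If $h'\in U$, it is
$pN_Uu_h^i$. In the remaining case it is zero, because $N_hu_h=0$.

To multiply by $p$, choose a plane $\Pi\subseteq Y$ meeting $U+\fp h$ trivially. This is
possible since $\dim U\le a-1$ and $\dim Y\ge a+2$. The sum of the $p+1$ lines of $\Pi$ is
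$p+N_\Pi$, and $N_\Pi\in R_p$. So we are back in the first case.

After each step we discard the elements that are redundant modulo the next term of the
filtration. At most $|Y|$ remain, since they lie in a free abelian group of rank $|Y|$.
The ideals $R_t$ are explicit lattices containing $p^tR$, so this takes polynomial time.

Finally write $u_h^i\equiv-\sum_{n=0}^ic_nT_{nh}\pmod p$ with $0\le c_n<p$. Let $Z_n$ be a
union of $c_n$ lines of $Z$ with the origin removed. Then $Z_n\equiv-c_n\pmod{R_{p-1}}$.
Therefore $N_U\sum_nZ_nT_{nh}$ is a subset of $U+\fp h+Z$ that is congruent to $N_Uu_h^i$
modulo $R_{(a+1)(p-1)}\subseteq R_{t+1}$. \qed

\noindent{\em Proof of Proposition~\ref{prop:round}}: Put $b=\lfloor r/2\rfloor$ and
$W=W_{r+e_0+\delta+8}$. For each $\delta$-subset $J$ of $\{r,\dots,s-1\}$, let $V_J$ be the
span of $W$ and the $\gamma^i$ with $i\in J$. Every admissible monomial uses only indices in
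$[0,r)\cup J$ for some $J$. At least $e_0+8$ of the basis vectors $\gamma^i$ of $W$ have
index outside $[0,r)\cup J$; call them {\em spare}. We build two families of sets. Each
set comes with a {\em frame}, which is a subspace of some $V_J$ containing it.

{\em The first family.} For each $J$, use disjoint groups of spare vectors to form
\begin{itemize}
\item $Y'$, spanned by the $\gamma^i$ with $i\in[b,r)\cup J$ and by $e_0+2$ spare vectors;
\item $Y''$, spanned by $W_b$ and two spare vectors;
\item two planes $Z'$ and $Z''$.
\end{itemize}
Apply Lemma~\ref{lem:sets} to $(Y',Z')$ in every allowed degree $t'$. This gives at most
$sp|Y'|$ sets $X'$. Apply it also to $(Y'',Z'')$ in every allowed degree $t''$, but keep
only sets $X''$ forming a basis of the span in $\bar I^{t''}/\bar I^{t''+1}$. Their number
is at most the number of monomials of degree $t''$ in $b+2$ variables with exponents below
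$p$. Let $F(X'')$ be the subspace given by Lemma~\ref{lem:sets}(a). Summing over all
degrees, there are at most $p^{b+2}$ sets $X''$, and
\begin{align}\label{eq:lambda}
\sum_{X''}|F(X'')|\le p^3\Lambda^{b+2},\qquad
\Lambda=\sum_{i=0}^{p-1}p^{i/(p-1)}\le\frac{p(p+1)}2\le\frac34p^2.
\end{align}
The bound for $\Lambda$ follows from convexity.

The first family consists of the products $X'X''$. Such a product is a set, since its
factors lie in independent subspaces. It has degree $t'+t''$ and frame $Y'+Z'+F(X'')$.

Let $e<e_0$. Factor an admissible monomial as $u^{\alpha'}u^{\alpha''}$, where $\alpha''$
involves the indices below $b$ and $\alpha'$ the others. For a suitable $J$, some
combination $g'$ of the $X'$ is congruent to $p^eu^{\alpha'}$ modulo $R_{t'+1}$. Some
combination $g''$ of the $X''$ has $\bar g''\equiv\bar u^{\alpha''}$ modulo
$\bar I^{t''+1}$. Then $g'g''\equiv p^eu^{\alpha'}g''\pmod{R_{t'+t''+1}}$. So
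Lemma~\ref{lem:tri} applies with $e_1=e_0$. The codimensions of the spans of the first
family in the spaces $K_t/K_{t+1}$ therefore add up to at most $2sp^{r-e_0}$.

{\em The second family.} For each $J$, let $Y$ be spanned by $W_r$, the $\gamma^i$ with
$i\in J$, and two spare vectors. Let $Z$ be spanned by two more. Apply
Lemma~\ref{lem:sets} for all $t\le t^*$, and give each set the frame $Y+Z$. By
Lemma~\ref{lem:tri} with $e_1=r+1$, these sets span every $K_t/K_{t+1}$. We keep only
enough of them to complete the spans of the first family. So we keep at most
$2sp^{r-e_0}$ sets in all.

{\em Packing.} We want $p-1$ translates of every set, all pairwise disjoint. Give each
translate its own coset of its frame. If $n$ cosets of a frame $F\subseteq V_J$ are needed,
they fit into cosets of $V_J$ of total size at most $n|F|+|V_J|$. For each $J$, the first
family has one frame for each $X''$, and the second family has a single frame. There are
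at most $s^\delta$ sets $J$. By \eqref{eq:lambda}, the total size $\Omega$ of the required
cosets of the spaces $V_J$ satisfies
$$\Omega\le(ps)^{O(\delta)}\Bigl(p^{2(r-b+e_0)}\Lambda^b+p^{r+b+e_0}+p^{2r-e_0}\Bigr).$$
Since $\frac12\ln\frac43>\frac3{21}$, we have
$p^{2e_0}(3/4)^b\le2\exp(-r/21)=2p^{-\eta r}$. Also $p^r\le p\ell$. Hence
$\Omega\le(ps)^{O(\delta)}\ell^{2-\eta}$, and for large $C$ condition \eqref{eq:range}
gives $p^\delta\Omega\le\min\{d,q-d\}$.

Now choose the cosets of the $V_J$ greedily. Those already chosen cover fewer than
$\Omega/|W|$ cosets of $W$. Each coset of $W$ meets just one coset of $V_J$, and $V_J$ has
at least $q/(p^\delta|W|)\ge\Omega/|W|$ cosets. So a free one always exists.

{\em Rounding.} Find $v\in R$ with $\Phi(v)=\eps$. As $\langle x\rangle=1$, we may change
$v(0)$ so that $\sum_av(a)=d$. Start with $S=\emptyset$, and suppose $v-S\in K_t$. Write
the class of $v-S$ in $K_t/K_{t+1}$ as a combination of our sets of degree $t$, with
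coefficients in $\{0,\dots,p-1\}$. Add the corresponding numbers of their packed
translates to $S$. Translation acts trivially on $R_t/R_{t+1}$, so now $v-S\in K_{t+1}$.

After the step $t=t^*$, Lemma~\ref{lem:stick} gives $\Phi(S)=\eps$ and
$|S|\equiv d\pmod{p^{r+1}}$. Moreover $|S|\le\Omega\le d$. The region not used for packing
has at least $d$ elements and is a union of cosets of $W_{r+1}$. By \eqref{eq:line} these
cosets lie in $K_{t^*+1}$. Adding $(d-|S|)/p^{r+1}$ of them completes the construction.
Since $s^\delta\le q$, all steps take polynomial time. \qed

\section{Polygons on hyperbolas}

We work in the plane over $\overline{\mathbb F}_p$, and fix an integer $2\le m<p$. A
{\em weight} is a finitely supported integer-valued function $\nu$ on the plane. Put
$\|\nu\|=\sum|\nu(w)|$, and $\nu(F)=\sum\nu(w)F(w)$ for a polynomial $F(X,Y)$. Write
$\nu\sim\nu'$ if $\nu(F)=\nu'(F)$ whenever $F$ has degree less than $m$ in each variable.

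A {\em hyperbola} is a curve $(X-a)(Y-b)=c$ with $c\ne0$. We parametrize it by
$x=Y-b\ne0$. A {\em polygon} on it is the set of $m$ points at which $x^m$ takes a given
nonzero value, regarded as a weight. If $F$ has degree less than $m$ in each variable, then
$F(a+c/x,b+x)$ has exponents in $(-m,m)$. Its sum over a polygon is $m$ times its constant
term. So all polygons on one hyperbola are equivalent. We show that an equivalent weight
of no greater norm can only arise by exchanging polygons.

\begin{prop}\label{prop:rigid}
Let $H_1,\dots,H_N$ be distinct hyperbolas, let $\pi_i$ be a polygon on $H_i$, and let
$\sigma_i=\pm1$. Suppose $256N^2\le m\le p/3$. If $\nu\sim\sum\sigma_i\pi_i$ and
$\|\nu\|\le Nm$, then $\nu=\sum\sigma_i\pi_i'$ for some polygons $\pi_i'$ on $H_i$.
\end{prop}

\proof Let $\mu=\nu-\sum\sigma_i\pi_i$, and let $Z$ be the support of $\mu$ modulo $p$.
Then $|Z|\le2Nm$.

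{\em Step 1: $Z$ lies on a curve of degree at most $16N$.} This is an argument of
Cayley-Bacharach type; compare \cite{EGH}. Put $D=\lfloor m/4\rfloor$. The polynomials of
total degree at most $D$ vanishing on $Z$ form a nonzero space $V$. Let $g$ be their
greatest common divisor and $e=\deg g$. Counting dimensions,
$$2Nm\ge\binom{D+2}2-\binom{D-e+2}2\ge\frac{e(D+3)}2,$$
so $e\le16N$.

Suppose that $Z'=\{w\in Z:g(w)\ne0\}$ is nonempty. The space $V/g$ has no common factor,
so it contains two coprime polynomials, and these vanish on $Z'$. A complete intersection
of plane curves of degrees $d_1,d_2$ has Hilbert series
$(1-z^{d_1})(1-z^{d_2})/(1-z)^3$. It therefore imposes independent conditions in degree
$d_1+d_2-2$. Thus some $F$ of degree at most $2D$ is nonzero at exactly one point of $Z'$.
Then $\mu(gF)\ne0$, although $\deg(gF)<m$. So $g$ vanishes on $Z$.

{\em Step 2: $\nu$ has about $m$ points on each $H_i$.} Put $\kappa=17N$ and
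$K=2\kappa N$, so that $m>6K$. Remove from $g$ all factors equal to the equation of $H_i$,
and multiply by the equations of the other hyperbolas. The result $g_i$ has degree at most
$\kappa$ in each variable. On $H_i$ it is a nonzero Laurent polynomial
$G(x)=\sum_{|j|\le\kappa}G_jx^j$.

Let $U_i$ be the set of points of $H_i$ where $G\ne0$ and $p\nmid\nu$. These sets are
disjoint, and $U_i$ avoids the other hyperbolas. Test $\mu$ against $g_i$ times powers of
$X-a$ and $Y-b$, where $(a,b)$ is the centre of $H_i$. This shows that
$\sum_x(\nu-\sigma_i\pi_i)(x)G(x)x^j=0$ for $|j|<m-\kappa$, that is,
\begin{align}\label{eq:mom}
\sum_{u\in U_i}\nu(u)G(u)u^j=\sigma_imG_{-j}\qquad(|j|<m-\kappa).
\end{align}
By the Vandermonde determinant, the function $(\nu-\sigma_i\pi_i)G$ on $H_i$ is either zero
or nonzero at $2(m-\kappa)$ or more points. In both cases $|U_i|\ge m-2\kappa$.

Since $\|\nu\|\le Nm$, it follows that $|U_i|\le m-2\kappa+K$. It also follows that
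$|\nu|\le K+1$ everywhere, that $|\nu|=1$ at all but $K$ points of $U_i$, and that $\nu$ is
nonzero at no more than $K$ points outside $\bigcup U_i$.

{\em Step 3: $U_i$ lies in a polygon.} Changing all signs if necessary, assume
$\sigma_i=1$. Put
$$F(x)=\sum_{u\in U_i}\frac{\nu(u)G(u)\,x}{x-u}+m\sum_{j\ge1}G_jx^j,\qquad
E(x)=\prod_{u\in U_i}(x-u).$$
By \eqref{eq:mom}, $F=O(x^{m-\kappa})$ at $0$ and $F-mG=O(x^{\kappa-m})$ at $\infty$. Hence
$$FE=x^{m-\kappa}A(x),\qquad(F-mG)E=x^{-\kappa}B(x),$$
where $A$ and $B$ are polynomials of degree at most $K$. With $\varphi=B/A$ we get
$F/(mG)=x^m/(x^m-\varphi)$. At $u\in U_i$ the function $F$ has a simple pole, so
$A(u)\ne0$ and $\varphi(u)=u^m$. Comparing residues gives
\begin{align}\label{eq:res}
u\varphi'(u)/\varphi(u)=m\bigl(1-1/\nu(u)\bigr).
\end{align}
Thus $x\varphi'/\varphi$, which has degree at most $2K$, equals $0$ or $2m$ at more than
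$4K$ points. It is therefore identically $0$ or identically $2m$. Its value at $x=0$ is the
order of $\varphi$ there, an integer in $[-K,K]$. Since $K<m\le p/3$, this is not $2m$
modulo $p$. So $\varphi'=0$, and $\varphi$ is constant because $K<p$. Hence $U_i$ lies in a
polygon $\pi_i'$, and \eqref{eq:res} gives $\nu\equiv\sigma_i\pmod p$ on $U_i$.

{\em Step 4.} The weight $\nu-\sum\sigma_i\pi_i'$ is equivalent to zero. Modulo $p$ it
vanishes on $\bigcup U_i$, so it is supported on at most $K+2\kappa N<m$ points.
Polynomials of degree less than $m$ separate these points, so it vanishes modulo $p$. Its
values are at most $K+1+N<p$ in absolute value, so it is zero. \qed

\section{Proof of the main results}

Theorem~\ref{thm:split} follows from Proposition~\ref{prop:round} and the membership test
for $\Gcal$, because the class of a product of linear polynomials lies in $\Gcal$. The
other two theorems use the next lemma.

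\begin{lemma}\label{lem:dist}
Suppose that \eqref{eq:range} holds for all $k\le d\le k+\ell$. Let $f\in\Mcal_{k+\ell}$
and $\eps=\langle f\rangle$. Then
$$d(f,\RS_{q,k})=q-k-\ell+\rho(\eps).$$
Given a monic $h$ of degree $\rho(\eps)$ with $\langle h\rangle\in\eps\Gcal$, one can find
a nearest codeword in polynomial time.
\end{lemma}

\proof If a codeword $g$ agrees with $f$ on $S$, then $f-g=h_1\prod_{a\in S}(x-a)$ with
$\langle h_1\rangle\in\eps\Gcal$. So $|S|\le k+\ell-\rho(\eps)$. Conversely,
Proposition~\ref{prop:round} finds a set $S$ of size $k+\ell-\rho(\eps)$ with
$\Phi(S)=\eps\langle h\rangle^{-1}$. Then $f-h\prod_{a\in S}(x-a)$ has degree less than $k$
and agrees with $f$ on $S$. \qed

Suppose that \eqref{eq:small} holds, $k/q$ is bounded away from $0$ and $1$, and
$\ell\le Ap\sqrt q$ with $A$ fixed. Then $s\to\infty$ as $q\to\infty$, and
$q^{\eta/2}=\exp(s/42)$. Hence
\begin{align}\label{eq:check}
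(ps)^{C\ln(2s)}\ell^{2-\eta}\le q\exp\Bigl(-\frac s{42}+O\Bigl(\frac s{\ln(2s)}\Bigr)\Bigr)=o(q).
\end{align}
So Lemma~\ref{lem:dist} applies for all large $q$.

\medskip
\noindent{\em Proof of Theorem~\ref{thm:decode}}: We may assume that $q$ is large. A word
of degree at most $k$ is decoded by interpolation at $k$ points, so let
$f\in\Mcal_{k+\ell}$ with $\ell\ge1$. For (a), Lemma~\ref{lem:index} gives
$\rho(\langle f\rangle)=O_A(1)$. Test the monic polynomials $h$ in order of degree until
$\langle h\rangle\in\langle f\rangle\Gcal$. This takes time $q^{O_A(1)}$, and
Lemma~\ref{lem:dist} finishes the decoding. For (b), we have
$\ell^{2-\eta}\le q^{1-\eta^2/4}$ and $(ps)^{C\ln(2s)}=q^{o(1)}$. So
Theorem~\ref{thm:split} applies with $d=k+\ell$. \qed

\noindent{\em Proof of Theorem~\ref{thm:hard}}: Take a CNF formula with nonempty clauses.
Let $n$ be its number of variables plus its number of literal occurrences; we may assume
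that $n$ is large. Choose a prime $p\equiv3\pmod4$ with $2^{14}n^2\le p=O(n^2)$, and an
$s\equiv2\pmod4$ satisfying \eqref{eq:small}. Put
$$Q=p^{s/2},\qquad m=(p+1)/4,\qquad\ell=(m-1)(Q+1).$$
Then $m\mid Q+1$ and $\ell<p\sqrt q$. We construct in time $q^{O(1)}$ a word whose distance
to the code decides the formula.

{\em A covering problem.} A {\em circle} is a set $\{a\in\fq:(a-b)^{Q+1}=\lambda\}$ with
$b\in\fq$ and $\lambda\in{\mathbb F}_Q^*$. The values of $(a-b)^m$ divide it into at least
four {\em parts}, each of size $m$. Two distinct circles share at most two points. Indeed,
if their centres differ, subtracting their equations expresses $a^Q$ as a nonconstant
linear function of $a$, and substitution gives a quadratic equation.

Give each variable its own circle with centre $0$, and label two of its parts ``true'' and
``false''. For each occurrence $o$ of the variable, mark a new point $a_o$ in the part whose
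label makes that literal true. For each clause, mark a new point lying on none of these
circles. Let $\Gamma$ be the set of marked points, so $|\Gamma|\le2n$.

For each occurrence $o$, let $a'$ be the point of its clause. Choose a circle through $a_o$
and $a'$ that has them in different parts and contains no other marked point. To see that
one exists, let $\zeta^{Q+1}=1$ and $\zeta^m\ne1$. The centre $b=(a'-\zeta a_o)/(1-\zeta)$
satisfies $a'-b=\zeta(a_o-b)$. This gives $Q+1-m$ distinct circles, and each further marked
point excludes at most one of them.

We now have $n$ distinct circles $C_1,\dots,C_n$. The formula is satisfiable if and only if
$\Gamma$ can be covered by choosing one part of each circle. Given a satisfying assignment,
choose the corresponding parts of the variable circles. Let the circle of $o$ cover its
clause point if the literal is true, and $a_o$ otherwise. Conversely, in a cover each clause
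point is covered by the circle of some occurrence $o$ in that clause. Then $a_o$ must be
covered by its variable circle, so the chosen labels make the literal true.

{\em The word.} Fix $\theta\ne0$ with $\theta^q=-\theta$. For $a\in\fq$ let
$D_a=(x-a)^2-\theta^2$; these are distinct irreducible polynomials over $\fq$. Choose any
part $\Pi_i$ of each $C_i$, and put
$$h_0=\prod_{i=1}^n\prod_{a\in\Pi_i}D_a,\qquad h_\Gamma=\prod_{a\in\Gamma}D_a,\qquad
\eps=\langle h_0\rangle\langle h_\Gamma\rangle^{-1}.$$
Take $f\in\Mcal_{k+\ell}$ in the class $\eps$. By Lemma~\ref{lem:dist} and
\eqref{eq:check}, its distance to the code determines $\rho(\eps)$. We claim that
\begin{align}\label{eq:claim}
\rho(\eps)\le2nm-2|\Gamma|\quad\text{if and only if $\Gamma$ can be covered.}
\end{align}

Write $[w]$ for the unit weight at a point $w$. To a monic polynomial $h$ attach the weight
$$\nu_h=\sum_{h(\alpha)=0}\Bigl([(\alpha^Q,\alpha)]-[(\alpha^Q,\alpha^q)]\Bigr),$$
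with roots counted with multiplicity. Then $\nu_h(X^aY^b)=P_{aQ+b}(h)-P_{a+bQ}(h)^Q$, and
this vanishes if $ab=0$. By Lemma~\ref{lem:square},
\begin{align}\label{eq:equiv}
\langle h\rangle\in\langle h_0\rangle\Gcal\quad\text{if and only if}\quad\nu_h\sim\nu_{h_0}.
\end{align}
We have $\nu_{D_a}=\sum_{\sigma,\tau=\pm1}\sigma\tau[(a^Q+\sigma\theta^Q,a+\tau\theta)]$. So
a part of the circle $(a-b)^{Q+1}=\lambda$ contributes one polygon, with sign $\sigma\tau$,
on each of the four hyperbolas
$$(X-b^Q-\sigma\theta^Q)(Y-b-\tau\theta)=\lambda.$$
The resulting $N=4n$ hyperbolas are distinct, because $\theta\notin\fq$. Also
$256N^2\le m\le p/3$.

Suppose that some choice of parts covers $\Gamma$. Form $h_1$ from these parts as $h_0$ was
formed. Then $h_\Gamma\mid h_1$ and $\nu_{h_1}\sim\nu_{h_0}$. By \eqref{eq:equiv}, the
polynomial $h_1/h_\Gamma$ shows that $\rho(\eps)\le2nm-2|\Gamma|$.

Conversely, let $\langle h\rangle\in\eps\Gcal$ with $\deg h\le2nm-2|\Gamma|$, and put
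$\nu=\nu_{hh_\Gamma}$. Then $\nu\sim\nu_{h_0}$ and $\|\nu\|\le4nm=Nm$. By
Proposition~\ref{prop:rigid}, $\nu$ is a signed sum of one polygon on each hyperbola.

Let $a\in\Gamma$. The value of $\nu$ at $w=(a^Q+\theta^Q,a+\theta)$ is the multiplicity of
$D_a$ in $hh_\Gamma$, which is positive. So $w$ lies on one of the polygons with
$\sigma=\tau$. If $\sigma=\tau=-1$, then $(y^Q+2\theta^Q)(y+2\theta)=\lambda$ with
$y=a-b\in\fq$. Since $\theta^Q\in\theta\fq$, comparing components in $\fq\oplus\theta\fq$
gives $y^{Q+1}+4\theta^{Q+1}=\lambda$. This forces $\theta^{Q+1}\in{\mathbb F}_Q$, whereas
$(\theta^{Q+1})^{Q-1}=-1$. Hence $\sigma=\tau=1$. This means that $a$ lies on the
corresponding circle, and that $(a-b)^m$ is the constant defining the polygon. Each circle
has only one such constant, so we obtain a cover. This proves \eqref{eq:claim}.

{\em Choice of $s$.} For (a), take $s=\ln^2p+O(1)$. Then \eqref{eq:small} holds,
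$\ell<q^{1/2+1/s}\le q^{1/2+\beta}$, and $q=\exp(O(\ln^3n))$. For (b), take
$s=n^{3/4}+O(1)$. Then \eqref{eq:small} holds, $p\le\ln^3q$, and $q=2^{o(n)}$. We would thus
decide 3-SAT in time subexponential in the number of variables and clauses. By the
sparsification lemma \cite{IPZ}, this contradicts the exponential time hypothesis. \qed

\section{Conclusion}

At constant rate and in small characteristic, all words of degree $k+O(\sqrt q)$ can be
decoded in polynomial time. Under the exponential time hypothesis, this fails for that
class of fields at degree $k+\sqrt q\ln^3q$. The hard step is the computation of
$\rho(\eps)$, which vanishes identically for $\ell\le\sqrt q$. The construction of the
agreement set remains easy somewhat further.

Three questions remain. We do not know whether the threshold for all words is still near
$\sqrt q$ when $p$ is fixed. We have not optimized $\eta$, and ordinary words in fixed
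characteristic may be decodable up to $\ell=q^{1-o(1)}$. Finally, our construction needs
many subspaces and gives nothing over prime fields, where we cannot find the codewords
whose existence is proved in \cite{GL}.

\end{document}
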